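# Optimal Rates for Every Decision of a Closed-Loop Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately each decision of a smooth, strongly convex closed-loop problem can be computed from $n$ scenarios. The noise has dimension $m$ and a known law, the gradient and Hessian of the cost have $s>m/2$ derivatives, and each decision sees a prescribed subset of the noise coordinates.

With independent scenarios, the minimax mean square error of a decision that sees $d$ coordinates is of order
$$n^{-\frac{2s(2s+m)}{m(2s+d)}}.$$
The bounds match up to constants, except for a logarithmic factor when $(m,d)=(2,1)$. A single run of a kernel stochastic gradient algorithm attains these rates for all the decisions at once. It uses a constant step, one gradient per scenario and polylogarithmic work per iteration.

If the scenarios may be chosen freely, the minimax error is of order $n^{-(2s+m-d)/m}$. Random exploration therefore loses nothing for open-loop and fully informed decisions, and loses a power of $n$ for every decision in between.

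**Keywords:** Closed-Loop Problems, Measurability Constraints, Stochastic Gradient, Minimax Rates

## 1. Motivation

Consider the problem
$$\min_u\ \mathcal J(u):=\mathbb E\big(j(u(\boldsymbol\xi),\boldsymbol\xi)\big),\qquad\text{s.t. } u\in U^f, \tag{1}$$
where the control $u=(u_1,\dots,u_p)$ is a function of a noise $\boldsymbol\xi$ of dimension $m$. In the case that interests us most, $U^f$ allows $u_i$ to depend only on $d_i$ prescribed coordinates of the noise. Nested sets of coordinates give a multi-stage program, and arbitrary sets give a static team problem.

The usual treatment of (1) replaces the noise by a scenario tree (see the survey [Lan and Shapiro, 2023]). An alternative was proposed in [Barty et al., 2005]: draw scenarios independently, evaluate one gradient at each, and spread it around the draw with a shrinking kernel. That paper proves convergence, without a rate, under an assumption on the iterates. It leaves open whether decreasing steps are needed and how to improve the speed. A later kernel method [Bertsimas and Villalobos Carballo, 2023] is shown to converge to the optimal cost, with rates for its regularized problem.

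Three questions decide the value of this approach. How accurately can each decision be obtained from $n$ independent scenarios? Can a gradient recursion reach this accuracy? What is lost by drawing the scenarios instead of arranging them? The answers involve two exponents:
$$\theta_d=\frac{2s(2s+m)}{m(2s+d)},\qquad \bar\theta_d=\frac{2s+m-d}{m},\qquad \bar\theta_d-\theta_d=\frac{d(m-d)}{m(2s+d)}. \tag{2}$$
We show that the best mean square error on $u_i$ is $n^{-\theta_{d_i}}$ with independent scenarios and $n^{-\bar\theta_{d_i}}$ with chosen ones, and that a kernel gradient algorithm attains the former.

Several special cases are known. For $j=\frac12(u-f(\xi))^2$, the problem is linear, and amounts to computing a conditional expectation of $f$. With chosen points, $\bar\theta_d$ is then the exponent of [Bakhvalov, 1959] for $d=0$, and of [Heinrich and Sindambiwe, 1999] and [Heinrich, 2023] in general. Independent points are known to be optimal for $d=0$ and $d=m$ [Krieg et al., 2022].

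For open-loop problems, [Nobile et al., 2025] accelerate the stochastic gradient with least-squares control variates, and [CARGO, 2026] attains Bakhvalov's rate for a Lipschitz dependence on the noise. For $d=m$, [Berthier et al., 2020] find that the stochastic gradient with a fixed kernel falls short of the optimal interpolation rate.

To our knowledge, the exponent $\theta_d$ for $0<d<m$ is new even in the linear case, and neither rate was known for coupled nonlinear decisions with different information. The coupling is the main difficulty. A late decision carries a much larger error than the one we claim for an early decision, and this error enters the gradient of the early decision at every iteration.

Subsection 2.1 describes the algorithm, and subsection 2.2 bounds its global error. The main results are in subsections 2.3 and 2.4, and their technical lemmas are in subsection 2.5. Section 3 gives two examples.

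## 2. Theoretical framework

### 2.1. Algorithm

We make the following assumptions on (1):

- $\boldsymbol\xi$ is uniform on $\Xi=[0,1]^m$. The norm and scalar product of $L^2(\Xi,\mathbb R^p)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.
- An integer $s\ge1$ and numbers $0<B\le L\le R$ are given, and $\kappa=L/B$.
- $j$ belongs to the class $\mathcal C$ of continuous costs with the following properties: $B\,\mathrm{Id}\preceq\nabla_u^2j\preceq L\,\mathrm{Id}$; $|\nabla_uj(0,\cdot)|\le R$; and the entries of $\nabla_uj$ and $\nabla_u^2j$ are $C^s$ in $(u,\xi)$, with derivatives of orders $1,\dots,s$ bounded by $R$.
- $U^f$ is a nonempty closed convex subset of $L^2(\Xi,\mathbb R^p)$, with projection $\Pi$.

The unique solution is denoted by $u^*$. Dependent noises with a known positive $C^s$ density on $\Xi$ are covered by multiplying $j$ by this density and drawing uniformly.

The letters $C,c$ denote positive constants depending only on $m,p,s,B,L,R$. A function is called *regular* if it is bounded by such a constant, together with its weak derivatives $\partial_q^t$, for $1\le q\le m$ and $1\le t\le s$. Regular functions are Lipschitz, and we use their continuous versions. We also set $\|f\|_s^2=\|f\|^2+\sum_q\|\partial_q^sf\|^2$.

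We now build the kernels. On $L^2[0,1]$, let $S_{-1}=0$ and let $S_0$ be the orthogonal projection onto the constants. For $b\ge1$, let $S_b$ be the orthogonal projection onto the functions that are polynomials of degree $<s$ on each of $2^{b-1}$ equal intervals. Write $S_b^q$ for $S_b$ acting on coordinate $q$, and define
$$D_a=\prod_{q=1}^m\big(S^q_{a_q}-S^q_{a_q-1}\big),\qquad a\in\mathbb N^m.$$
These are mutually orthogonal projections with sum $\mathrm{Id}$. They act componentwise on vector functions. We use the same letter for a projection $Q$ and its integral kernel, so that $\|Q(\xi,\cdot)\|^2=Q(\xi,\xi)$ and $|Qf(\xi)|^2\le Q(\xi,\xi)\|f\|^2$.

By scaling, the $S_b$ are uniformly bounded on $L^\infty$, and $D_a(\xi,\xi)\le C2^{|a|_1}$. For $b\ge1$, polynomial approximation on each interval gives
$$\|(\mathrm{Id}-S_b^q)f\|\le C2^{-sb}\|\partial_q^sf\|. \tag{3}$$
The derivative needs to exist only inside each interval, and the same bound holds in $L^\infty$. Hence, for every real $t$,
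$$\sum_{|a|_\infty>t}\|D_af\|^2\le C4^{-st}\|f\|_s^2. \tag{4}$$

At level $\ell=0,1,\dots$, define
$$\Lambda_\ell=\{a:\ 2s|a|_\infty+|a|_1\le(2s+m)\ell\},\qquad Q_\ell=\sum_{a\in\Lambda_\ell}D_a.$$
The set $\Lambda_\ell$ contains the cube $|a|_\infty\le\ell$, and it reaches finer scales for functions of few coordinates. A regular $f$ satisfies $\|D_af\|_\infty\le C2^{-s|a|_\infty}$, so
$$\|(\mathrm{Id}-Q_\ell)f\|_\infty\le C(\ell+1)^m2^{-s\ell}. \tag{5}$$
By Lemma 2.7, $Q_\ell(\xi,\xi)\le C_02^{m\ell}$ for some $C_0=C_0(m,s)\ge1$. Set
$$\epsilon_\ell=\frac{2^{-m\ell}}{C_0},\qquad\rho=\frac1{20},\qquad\gamma_\ell=\rho\epsilon_\ell,\qquad N_\ell=\Big\lceil\frac{2\kappa(4s+m+1)}{\gamma_\ell}\Big\rceil.$$
The algorithm spends $N_\ell$ iterations at each successive level. We write $\ell(k)$ for the level of iteration $k$, and $K^k=\epsilon_{\ell(k)}Q_{\ell(k)}$, so that $|K^k|\le1$.

**Algorithm 2.1.** Start from $z^0=0$. Step $k$:

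- Let $u^k=\Pi(z^k)$ and $r^k(\cdot)=z^k(\cdot)-u^k(\cdot)+\frac1L\nabla_uj(u^k(\cdot),\cdot)$.
- Draw a new independent scenario $\boldsymbol\xi^{k+1}$.
- Update: $z^{k+1}(\cdot)=z^k(\cdot)-\rho\,r^k(\boldsymbol\xi^{k+1})K^k(\boldsymbol\xi^{k+1},\cdot)$.

The function $r^k$ is evaluated only at the draw. Without constraints, this is the algorithm of [Barty et al., 2005] with particular kernels. With constraints, we keep the unprojected variable, and $L(u^k-z^k)$ learns the gradient at the optimum, which then serves as a control variate.

The ingredients have precedents. The residual $r^k$ is a normal map in the sense of [Robinson, 1992], and $z^k$ plays the role of the tables of finite-sum methods [Defazio et al., 2014, Mairal, 2015]. Growing projections are used in [Krieg, 2019] and [Zhang and Simon, 2022]. The $D_a$ come from the multiwavelets of [Alpert, 1993], and index sets mixing $|a|_1$ and $|a|_\infty$ appear in [Griebel and Knapek, 2000].

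### 2.2. A first convergence rate

**Theorem 2.2.** *Let $z^*=u^*-\frac1L\nabla\mathcal J(u^*)$, and assume that $\|z^*\|_s<\infty$. Then*
$$\mathbb E\|u^k-u^*\|^2\le\mathbb E\|z^k-z^*\|^2\le C\|z^*\|_s^2\,2^{-2s\ell(k)}\le C\|z^*\|_s^2\,(k+1)^{-2s/m}.$$

**Proof:** By optimality, $u^*=\Pi(z^*)$, which gives the first inequality. The mapping $T(z)=\Pi z-\frac1L\nabla\mathcal J(\Pi z)$ fixes $z^*$ and is Lipschitz with modulus $1-1/\kappa$.

Fix $k$, drop the indices $k$ and $\ell(k)$, and put $e=z-z^*$. Since $e-r=T(z)-T(z^*)$, we have
$$2\langle e,r\rangle\ge\|r\|^2+\kappa^{-1}\|e\|^2,\qquad\|r\|\le2\|e\|. \tag{6}$$
With $\xi=\boldsymbol\xi^{k+1}$, the variation of the squared error is
$$\delta:=\|e^{k+1}\|^2-\|e\|^2=-2\gamma\,r(\xi)\cdot(Qe)(\xi)+\gamma^2|r(\xi)|^2Q(\xi,\xi). \tag{7}$$
The ranges of the $Q_\ell$ are nested, so $Qz=z$. Thus $Qe=e+\eta$, where $\eta=(\mathrm{Id}-Q)z^*$.

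Let $\mathbb E_k$ denote expectation given the first $k$ draws. Using (6), $\gamma Q(\xi,\xi)\le\rho$ and $2|\langle r,\eta\rangle|\le\frac12\|r\|^2+2\|\eta\|^2$, we obtain
$$\mathbb E_k\delta\le-\frac\gamma\kappa\|e\|^2-\gamma\Big(\frac12-\rho\Big)\|r\|^2+2\gamma\|\eta\|^2. \tag{8}$$
By (4), $\|\eta\|^2\le C\|z^*\|_s^2\,2^{-2s\ell}$. Lemma 2.8 concludes. □

A constant $\rho$ is therefore possible even when $\nabla\mathcal J(u^*)\ne0$.

### 2.3. Measurability constraints

Fix sets $I_1,\dots,I_p\subset\{1,\dots,m\}$, and let $d_i=|I_i|$. For the rest of section 2,
$$U^f=V:=\{u\in L^2(\Xi,\mathbb R^p):\ u_i\text{ depends only on }\xi_{I_i}\text{ for each }i\}.$$
We write $P$ for the projection onto $V$. Its $i$-th component is $E_{I_i}$, where $E_I=\prod_{q\notin I}S_0^q$ is the conditional expectation given $\xi_I$. In particular, $P$ commutes with every $D_a$.

**Theorem 2.3.** *Assume that $j\in\mathcal C$, $U^f=V$ and $2s>m$. Then the iterates of Algorithm 2.1 satisfy, for all $n\ge1$ and all $i$,*
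$$\mathbb E\|u_i^n-u_i^*\|^2\le C\,n^{-\theta_{d_i}}.$$

**Proof:** By Lemma 2.9, the functions $u^*$, $z^*$ and $A(\cdot)=\nabla_u^2j(u^*(\cdot),\cdot)$ are regular. Fix $i$, and write $I=I_i$, $d=d_i$. The case $d=m$ follows from Theorem 2.2, so assume $d<m$.

We keep the notation of the previous proof, and set
$$v=u-u^*=Pe,\qquad h=2^{-\ell},\qquad M=h^{-(2s+m)},\qquad F=M^{d/(2s+d)}.$$
Note that $Qv=v+P\eta$ and $P\eta=(\mathrm{Id}-Q)u^*$. Our target is the bound $CF/M=C2^{-m\theta_d\ell}$.

*Step 1: a fourth moment bound.* The mapping $u\mapsto u-\frac1L\nabla_uj(u,\xi)$ is nonexpansive, so $|r|\le|e|+|v|$ pointwise. Both $\|Qe\|_\infty$ and $\|Qv\|_\infty$ are at most $\epsilon^{-1/2}\|e\|$. By (5), both $\|\eta\|_\infty$ and $\|P\eta\|_\infty$ are at most $C\epsilon^{-1/2}h^s$. Hence (7) gives
$$|\delta|\le\gamma|r(\xi)|\big(2\|Qe\|_\infty+\rho\|r\|_\infty\big)\le\gamma\epsilon^{-1/2}|r(\xi)|\big(3\|e\|+Ch^s\big),$$
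and therefore
$$\mathbb E_k\delta^2\le\gamma\rho\|r\|^2\big(18\|e\|^2+Ch^{2s}\big).$$
Insert this bound and (8) in $\|e^{k+1}\|^4=\|e\|^4+2\|e\|^2\delta+\delta^2$. The term $\gamma\|e\|^2\|r\|^2$ has coefficient $18\rho-(1-2\rho)=0$. What remains is
$$\mathbb E_k\|e^{k+1}\|^4\le\Big(1-\frac{2\gamma}\kappa\Big)\|e\|^4+C\gamma h^{2s}\|e\|^2.$$
Theorem 2.2 and Lemma 2.8 yield
$$\mathbb E\|e\|^2\le Ch^{2s},\qquad\mathbb E\|e\|^4\le Ch^{4s}. \tag{9}$$

*Step 2: a norm adapted to the decision $i$.* Split a point of $\Xi$ as $(x,y)$, where $x$ collects the coordinates in $I$. Define
$$b(a)=\max_{q\notin I}a_q,\qquad\Delta_b=\sum_{b(a)=b}D_a,\qquad G_b=\sum_{b'\le b}\Delta_{b'}=\prod_{q\notin I}S_b^q.$$
These operators act on $y$ only. With $\alpha=s-\frac14$ and the integer $b_0$ of Lemma 2.10, let
$$W=\sum_{b\ge0}w_b\Delta_b,\qquad w_b=2^{-\alpha(b-b_0)_+}. \tag{10}$$
Since $2s\ge m+1$, we have $2\alpha>m$, and so
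$$\sum_bw_b^2\,2^{(m-d)b}\le C. \tag{11}$$
The operator $W$ damps oscillations in the coordinates that $u_i$ does not see. It is self-adjoint, has norm $1$, and commutes with $P$ and $Q$. It also fixes $v_i$, so $\|v_i\|\le\|Wv\|$.

Since $P\nabla\mathcal J(u^*)=0$, Taylor's formula gives $Pr=\frac1LP(Av+g)$, with $|g|\le C|v|^2$ pointwise. Projecting the update, we get
$$\mathbb E_k\|Wv^{k+1}\|^2\le\|Wv\|^2-\frac{2\gamma}L\big\langle W(v+P\eta),W(Av+g)\big\rangle+\gamma^2\|r\|^2\sup_\xi\|WQ(\xi,\cdot)\|^2.$$
By Lemma 2.10, $\langle Wv,WAv\rangle\ge\frac B2\|Wv\|^2$ and $\|WAv\|\le2L\|Wv\|$. Young's inequality then gives
$$\mathbb E_k\|Wv^{k+1}\|^2\le\Big(1-\frac\gamma{2\kappa}\Big)\|Wv\|^2+C\gamma\Big(\|WP\eta\|^2+\gamma\|e\|^2\sup_\xi\|WQ(\xi,\cdot)\|^2+\|Wg\|^2\Big). \tag{12}$$
We show that each of the last three terms has expectation at most $CF/M$.

*Step 3: the bias.* If $a\notin\Lambda_\ell$ and $b(a)=b$, then
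$$(2s+d)|a|_\infty+(m-d)b>(2s+m)\ell.$$
Applying (4) to $u^*$ for each $b$, and then (11), we obtain
$$\|WP\eta\|^2\le C\sum_bw_b^2\big(M2^{-(m-d)b}\big)^{-2s/(2s+d)}\le CF/M.$$

*Step 4: the variance.* If $a\in\Lambda_\ell$, its restriction $a_I$ belongs to
$$\Lambda^I=\{a'\in\mathbb N^I:\ 2s|a'|_\infty+|a'|_1\le(2s+m)\ell\}.$$
By Lemma 2.7, $\sum_{a'\in\Lambda^I}2^{|a'|_1}\le CF$. Hence
$$\|WQ(\xi,\cdot)\|^2=\sum_{a\in\Lambda_\ell}w_{b(a)}^2D_a(\xi,\xi)\le CF\sum_bw_b^2\,2^{(m-d)b}\le CF.$$
Moreover $\gamma\,\mathbb E\|e\|^2\le Ch^{m+2s}=C/M$, by (9).

*Step 5: the nonlinear term.* We claim that
$$\operatorname*{ess\,sup}_x\int|v(x,y)|^2dy\le CF\big(\|v\|^2+h^{2s}\big). \tag{13}$$
This is trivial if $d=0$, so let $d\ge1$. For each $y$, the function $Qv(\cdot,y)$ lies in the range of the projection in $x$ indexed by $\Lambda^I$. The kernel of this projection is at most $CF$ on the diagonal. Thus
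$$|Qv(x,y)|^2\le CF\int|Qv(x',y)|^2dx'.$$
Also $\|P\eta\|_\infty^2\le CFh^{2s}$, by (5) and $F\ge2^\ell$. Since $v=Qv-P\eta$, (13) follows.

Now Lemma 2.10(ii), (13) and (9) give
$$\mathbb E\|Wg\|^2\le C\,\mathbb E\int\Big(\int|v|^2dy\Big)^2dx\le CF\,\mathbb E\big(\|v\|^4+h^{2s}\|v\|^2\big)\le CFh^{4s}\le CF/M.$$
The last inequality uses $2s>m$.

Taking expectations in (12), we have proved
$$\mathbb E\|Wv^{k+1}\|^2\le\Big(1-\frac\gamma{2\kappa}\Big)\mathbb E\|Wv^k\|^2+C\gamma\,2^{-m\theta_d\ell}.$$
Since $m\theta_d\le2s+m$, Lemma 2.8 applies and concludes. □

**Remark 2.4** (Computational cost). The operator $W$ appears only in the proof, and the kernels do not depend on the sets $I_i$. Store $z^k$ in the tensor multiwavelet basis. Then $P$ simply discards coefficients, and at most $s^m|\Lambda_\ell|$ basis functions are nonzero at a given point. Hence $n$ iterations need $n$ gradients, $O(pn\log^mn)$ other operations and $O(pn)$ memory.

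**Remark 2.5** (Constant Hessian). If $\nabla_u^2j$ is constant, then $g=0$ and $A$ commutes with $W$. One can take $\alpha=m$ and $b_0=0$, and omit Step 5. Theorem 2.3 then holds for every $s\ge1$.

### 2.4. Optimality, and comparison with chosen scenarios

We compare Algorithm 2.1 with much more powerful methods. A *query* at $\xi$ reveals the entire function $j(\cdot,\xi)$, and computation is free. Consider the minimax risk
$$\inf_{\hat u_i}\ \sup_{j\in\mathcal C}\ \mathbb E\|\hat u_i-u_i^*\|^2.$$
We denote it by $\mathcal R_i^{\rm ind}(n)$ when the $n$ queries are independent uniform draws. We denote it by $\mathcal R_i^{\rm ch}(n)$ when the method chooses them, possibly adaptively and at random. The second model includes every scenario tree with $n$ leaves.

**Theorem 2.6.** *Assume that $U^f=V$ and $2s>m$, and let $d=d_i$. For all large $n$:*

*(i) $c\,n^{-\bar\theta_d}\le\mathcal R_i^{\rm ch}(n)\le C\,n^{-\bar\theta_d}$.*

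*(ii) $c\,n^{-\theta_d}\le\mathcal R_i^{\rm ind}(n)\le C\,n^{-\theta_d}$, except that for $(m,d)=(2,1)$ the lower bound is $c\,n^{-\theta_d}(\log n)^{-s}$.*

*The lower bounds hold for every $s\ge1$.*

**Proof:** Let $I=I_i$. For the lower bounds, take $j=\frac B2|u|^2-f(\xi)u_i$ with $\|f\|_{C^s}\le R$. A query is equivalent to a value of $f$, and $u_i^*=E_If/B$. It is thus enough to consider the estimation of $E_If$.

*Lower bound in (i).* This is Bakhvalov's argument. Divide $\Xi$ into cubes of side $h=1/\lceil(2n)^{1/m}\rceil$. In each cube put a rescaled copy $\phi_\nu$ of a fixed smooth nonnegative bump, with height $ch^s$. Let $f=\sum_\nu\pm\phi_\nu$, with independent fair signs.

At least half of the cubes are never queried. Given the observations, their signs remain independent and fair. Since $\|E_I\phi_\nu\|^2=ch^{2s+2(m-d)+d}$, the conditional variance of $E_If$ is at least $ch^{2s+m-d}\ge c\,n^{-\bar\theta_d}$.

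*Proof of (ii).* The upper bound is Theorem 2.3. If $d\in\{0,m\}$, then $\theta_d=\bar\theta_d$, and the lower bound follows from the one just proved.

Let $0<d<m$, and take $h$ and $Z$ from Lemma 2.11. Divide $[0,1]^I$ into cubes of side $\tau$. On each, let $g_\mu(\xi_I)$ be a rescaled smooth bump of height $\tau^s$, so that $\|g_\mu\|^2=c\tau^{2s+d}$. Consider
$$f=c_1(g_\omega+Z),\qquad g_\omega=\sum_\mu\omega_\mu g_\mu,$$
where the $\omega_\mu$ are fair bits, independent of each other and of $Z$. For a small constant $c_1$, we always have $\|f\|_{C^s}\le R$.

Let $\tau$ be the largest reciprocal of an integer such that $\tau^{2s+d}\le c_2h^{2s}/n$. If $c_2$ is small and $n$ is large, Lemma 2.11(ii) shows that changing one bit moves the law of the observations by at most $1/2$ in total variation. The $g_\mu$ have disjoint supports, so Assouad's two-point argument on each support [Tsybakov, 2009] gives, for every estimator $\hat g$,
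$$\mathbb E\|\hat g-g_\omega\|^2\ge\sum_\mu\frac{\|g_\mu\|^2}4\cdot\frac{1-1/2}2\ge c\tau^{2s}.$$
By the choice of $\tau$ and $h$, the right side is at least of the order claimed in (ii).

Finally, $E_If=c_1(g_\omega+E_IZ)$ and $\mathbb E\|E_IZ\|^2\le Cn^{-\bar\theta_d}$. This is $o(\tau^{2s})$ by (2), so the same lower bound holds for estimating $E_If$.

*Upper bound in (i).* By Theorem 2.3, we may assume $0<d<m$. We solve a surrogate problem, and correct it by one Newton step whose right side is estimated by the multilevel method of [Heinrich and Sindambiwe, 1999]. Let $h=2^{-\ell}$. It suffices to reach a mean square error $Ch^{2s+m-d}$ with $Ch^{-m}$ queries.

Query the grid of mesh $h/s$, and choose any $\tilde j\in\mathcal C$ that agrees with the answers. Tensor polynomial interpolation in $\xi$ shows that $\nabla_u(j-\tilde j)$ and $\nabla_u^2(j-\tilde j)$ are bounded by $Ch^s$. Let $\tilde u$ be the solution for $\tilde j$, and set
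$$\tilde A=\nabla_u^2\tilde j(\tilde u(\cdot),\cdot),\qquad f=\nabla_u(j-\tilde j)(\tilde u(\cdot),\cdot).$$
Both are regular by Lemma 2.9. Moreover $\|f\|_\infty\le Ch^s$, and one query gives one value of $f$.

The difference $v=u^*-\tilde u$ satisfies $P(\bar Av+f)=0$, where $\bar A=\int_0^1\nabla_u^2j(\tilde u+tv,\cdot)\,dt$. By Lemma 2.9(i), $\|v\|_\infty\le Ch^s$, and so $\|\bar A-\tilde A\|_\infty\le Ch^s$. Therefore
$$P(\tilde Av+f+g)=0,\qquad\|g\|\le Ch^{2s}.$$
Given an estimate $\hat f$ of $f$, solve $P(\tilde A\hat v+\hat f)=0$ in $V$, and output $\hat u=\tilde u+\hat v$. Subtract the two equations and take the scalar product with $W^2(\hat v-v)\in V$. Lemma 2.10(i) gives
$$\|\hat u_i-u_i^*\|\le\|W(\hat v-v)\|\le C\big(\|W(\hat f-f)\|+h^{2s}\big). \tag{14}$$

It remains to construct $\hat f$. Let $\mathcal I_b$ be piecewise tensor interpolation in $x$, of degree $<s$ in each coordinate, on cubes of side $2^{-b}$. It uses $C2^{db}$ nodes, and $\|f-\mathcal I_bf\|_\infty\le C2^{-sb}$. Put
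$$f_\ell=\mathcal I_\ell f,\qquad f_b=(\mathcal I_b-\mathcal I_{b-1})f\quad(b>\ell),$$
so that $\|f_b\|_\infty\le C2^{-sb}$ for all $b\ge\ell$. With $\bar b=\lfloor(m+1)\ell/(d+1)\rfloor$ and $n_b=2^{(m+1)\ell-(d+1)b}$, define
$$\hat f(x,y)=\sum_{b=\ell}^{\bar b}\frac1{n_b}\sum_{k=1}^{n_b}f_b(x,\boldsymbol y^{b,k})\,G_{\bar b}(\boldsymbol y^{b,k},y),$$
where the $\boldsymbol y^{b,k}$ are independent and uniform. The number of queries is at most $C\sum_bn_b2^{db}\le Ch^{-m}$.

By (11), $\|WG_{\bar b}(y,\cdot)\|^2\le C$ for all $y$. Since $2s>d+1$,
$$\mathbb E\|W(\hat f-\mathbb E\hat f)\|^2\le C\sum_{b=\ell}^{\bar b}\frac{4^{-sb}}{n_b}\le Ch^{2s+m-d}.$$
The mean $\mathbb E\hat f=G_{\bar b}\mathcal I_{\bar b}f$ is at squared distance at most $C4^{-s\bar b}$ from $f$. As $n_{\bar b}\le2^{d+1}$, this is at most a constant times the last term of the sum. We conclude by (14), since $h^{4s}\le h^{2s+m-d}$. □

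This last construction only bounds the number of queries. We make no claim about its computing time.

### 2.5. Technical lemmas

**Lemma 2.7.** *For $0\le d\le m$ and $t\ge0$, the sum of $2^{|a|_1}$ over the $a\in\mathbb N^d$ with $2s|a|_\infty+|a|_1\le t$ is at most $C2^{td/(2s+d)}$.*

**Proof:** For $d=0$ the sum is $1$. Otherwise write $a_q=b-n_q$, with $b=|a|_\infty$, and let $N=\sum_qn_q$. Then $|a|_1=db-N$, and the constraint reads $b\le(t+N)/(2s+d)$. For fixed $(n_q)$, the sum over $b$ is at most
$$2\cdot2^{td/(2s+d)}\,2^{-2sN/(2s+d)}.$$
This is summable over $(n_q)\in\mathbb N^d$. □

**Lemma 2.8.** *Let $0<\sigma\le4s+m$, and let $(x_k)$ be nonnegative, with $x_0\le Y$ and*
$$x_{k+1}\le\Big(1-\frac{\gamma_{\ell(k)}}{2\kappa}\Big)x_k+\gamma_{\ell(k)}Y2^{-\sigma\ell(k)}.$$
*Then $x_k\le CY2^{-\sigma\ell(k)}\le CY(k+1)^{-\sigma/m}$.*

**Proof:** Let $\bar x_\ell$ be the value at the start of level $\ell$. During this level, $x_k\le\bar x_\ell+2\kappa Y2^{-\sigma\ell}$. By the choice of $N_\ell$,
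$$\bar x_{\ell+1}\le2^{-\sigma-1}\bar x_\ell+2\kappa Y2^{-\sigma\ell}.$$
Hence $2^{\sigma\ell}\bar x_\ell\le CY$. Finally, $k+1\le\sum_{\ell\le\ell(k)}N_\ell\le C2^{m\ell(k)}$. □

The next lemma shows that smooth data give smooth feedbacks, for any information pattern.

**Lemma 2.9.** *(i) Let $A$ be a measurable symmetric matrix function with $B\,\mathrm{Id}\preceq A\preceq L\,\mathrm{Id}$, and let $g$ be bounded. The unique $v\in V$ with $P(Av-g)=0$ satisfies $\|v\|_\infty\le C\|g\|_\infty$.*

*(ii) If $j\in\mathcal C$ and $U^f=V$, then $u^*$, $z^*$ and $\nabla_u^2j(u^*(\cdot),\cdot)$ are regular.*

**Proof:** (i) Existence and uniqueness follow from coercivity. For $J\subset\{1,\dots,m\}$, put $[v]_J=\|E_J|v|^2\|_\infty^{1/2}$. We prove $[v]_J\le C\|g\|_\infty$ by induction on $|J|$.

Write $v=v'+v''$, where $v'$ keeps the components with $I_i\supset J$. For every bounded function $\chi(\xi_J)$, we have $\chi v'\in V$. Hence $E_J\big(v'\cdot(Av-g)\big)=0$, and the conditional Cauchy–Schwarz inequality gives
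$$B[v']_J\le\|g\|_\infty+L[v'']_J.$$
If $J$ is empty, then $v''=0$. Otherwise each component of $v''$ satisfies $[v_i]_J=[v_i]_{J\cap I_i}$, by independence of the coordinates, and $J\cap I_i$ is smaller than $J$. This closes the induction. The case $J=\{1,\dots,m\}$ is the claim.

(ii) Write $\nabla_uj(u^*,\cdot)=\nabla_uj(0,\cdot)+\bar Au^*$, with $\bar A$ an averaged Hessian. By (i), $\|u^*\|_\infty\le C$.

Fix a coordinate $q$ and write $\xi=(t,\xi')$, with $t=\xi_q$. Split $u^*=(u'(t,\xi'),u''(\xi'))$, where $u'$ collects the components with $q\in I_i$. Let $X$ be the Banach space of bounded functions of $\xi'$ with the information pattern $(I_i\setminus\{q\})$ for these components. Let $P'$ be the corresponding projection, and set
$$\Phi(t,v)=P'\nabla_{u'}j\big(v(\cdot),u''(\cdot),t,\cdot\big).$$
For each $t$, the equation $\Phi(t,v)=0$ is the optimality condition of a strongly convex problem. It has a unique solution $v(t)$, and $\|v(t)\|_\infty\le C$ by (i). By Fubini's theorem, $u'(t,\cdot)=v(t)$ for almost every $t$.

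The derivatives of $\nabla_uj$ up to order $s$ are uniformly continuous on compact sets. Thus $\Phi:(0,1)\times X\to X$ is $C^s$, and its derivatives of orders $1,\dots,s$ are bounded by $C$. By (i), its derivative in $v$ has an inverse of norm at most $C$.

The implicit function theorem shows that $t\mapsto v(t)\in X$ is $C^s$, with derivatives bounded by $C$. Since $u''$ does not depend on $t$ and $q$ was arbitrary, $u^*$ is regular. The chain rule gives the other two claims. □

The next lemma uses a slowly varying weight to preserve coercivity, in the spirit of [Combes and Thomas, 1973].

**Lemma 2.10.** *Assume $2s>m$ and $|I|=d<m$. Let $A$ be regular and symmetric, with $B\,\mathrm{Id}\preceq A\preceq L\,\mathrm{Id}$. There is $b_0\le C$ such that the operator (10) satisfies, for all $f\in L^2$:*

*(i) $\langle Wf,WAf\rangle\ge\frac B2\|Wf\|^2$ and $\|WAf\|\le2L\|Wf\|$;*

*(ii) $\|Wf\|^2\le C\int\big(\int|f(x,y)|\,dy\big)^2dx$.*

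**Proof:** We first show that, in operator norm,
$$\|\Delta_{b'}A\Delta_b\|=\|\Delta_bA\Delta_{b'}\|\le C2^{-b}2^{-s(b'-b)}\qquad(b<b'). \tag{15}$$
This is trivial for $b'=1$. Let $b'\ge2$, let $f$ be in the range of $\Delta_b$, and let $q\notin I$. In the variable $\xi_q$, the function $f$ is piecewise polynomial of degree $<s$ at scale $2^{-b}$. Its piecewise derivatives therefore satisfy $\|\partial_q^tf\|\le C2^{tb}\|f\|$ and $\partial_q^sf=0$.

By Leibniz's rule, $\|\partial_q^s(Af)\|\le C2^{(s-1)b}\|f\|$. Hence, by (3),
$$\|\Delta_{b'}Af\|\le\sum_{q\notin I}\|(\mathrm{Id}-S^q_{b'-1})Af\|\le C2^{-sb'+(s-1)b}\|f\|,$$
which proves (15).

Next, for any $f$,
$$(WA-AW)f=\sum_{b,b'}\Big(\frac{w_{b'}}{w_b}-1\Big)\Delta_{b'}A\Delta_b\,Wf.$$
The coefficient vanishes if $b=b'$ or $\max(b,b')\le b_0$. Its modulus is always at most $2^{\alpha|b-b'|}$. By (15),
$$\|(WA-AW)f\|\le C\|Wf\|\sum_{b<b',\ b'>b_0}2^{-b}2^{-(b'-b)/4},$$
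with $C$ independent of $b_0$. The sum is the tail of a convergent series. Choose $b_0$ so that the right side is at most $\frac B2\|Wf\|$. Then (i) follows from the bounds on $A$.

For (ii), the kernel of $\Delta_b$ in the variable $y$ is at most $C2^{(m-d)b}$ on the diagonal. By Minkowski's inequality,
$$\|\Delta_bf(x,\cdot)\|_{L^2}^2\le C2^{(m-d)b}\|f(x,\cdot)\|_{L^1}^2.$$
Multiply by $w_b^2$, sum over $b$ using (11), and integrate in $x$. □

The last lemma explains the exponent $\theta_d$. At independent points, a smooth function can hide a signal as well as white noise of variance $h^{2s}$ would. Inserting this variance in the usual regression rate $(\text{variance}/n)^{2s/(2s+d)}$ gives $n^{-\theta_d}$ when $h=n^{-1/m}$.

**Lemma 2.11.** *Let $m,n\ge2$. Put $1/h=\lceil n^{1/m}\rceil$ if $m\ge3$, and $1/h=\lceil\sqrt{n\log n}\rceil$ if $m=2$. There is a random function $Z:\Xi\to\mathbb R$, independent of the draws $\boldsymbol\xi^1,\dots,\boldsymbol\xi^n$, such that:*

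*(i) $\|Z\|_{C^s}\le C$ surely, and $\mathbb E\|E_IZ\|^2\le Ch^{2s+m-|I|}$ for all $I$;*

*(ii) for every continuous $g$, the laws of $(\boldsymbol\xi^k,Z(\boldsymbol\xi^k))_{k\le n}$ and $(\boldsymbol\xi^k,Z(\boldsymbol\xi^k)+g(\boldsymbol\xi^k))_{k\le n}$ are at total variation distance at most $C(n^{-2}+\sqrt n\,h^{-s}\|g\|)$.*

**Proof:** Take $\psi\in C_c^\infty((-1,1)^m)$ whose integer translates sum to $1$. For $\nu\in\{0,\dots,1/h\}^m$, call $h(\nu+(-1,1)^m)$ a patch. Each point lies in at most $2^m$ patches. Define
$$Z_\zeta(\xi)=h^s\sum_\nu\psi(\xi/h-\nu)\sum_{\beta\in\mathbb N^m,\ |\beta|_1<n}\zeta_{\nu\beta}\,2^{-|\beta|_1}(\xi/h-\nu)^\beta.$$
Let $Z=Z_\zeta$, where the $\zeta_{\nu\beta}$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$.

(i) The $C^s$ bound follows from $\sum_\beta2^{-|\beta|_1}(1+|\beta|_1)^s<\infty$. The $O(h^{-m})$ patches contribute independent centered terms to $E_IZ$. Each has squared norm at most $Ch^{2s+2m-|I|}$, which gives the second bound.

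(ii) The square root of the density has a derivative of $L^2$ norm $\pi/2$. Squared Hellinger distances are subadditive over products, and the Hellinger distance dominates total variation. So for any deterministic vector $\lambda$,
$$\mathrm{TV}(\zeta,\zeta+\lambda)\le\frac\pi2|\lambda|_2. \tag{16}$$
Given the draws, we construct a short vector $\lambda$ such that $Z_\lambda=g$ at every draw.

Let $t_{kk'}=|\boldsymbol\xi^k-\boldsymbol\xi^{k'}|_\infty$, and let $\mathcal E$ be the event that $t_{kk'}>n^{-2}$ for all $k\ne k'$. A union bound gives $\mathbb P(\mathcal E^c)\le Cn^{-2}$. We work on $\mathcal E$.

For a polynomial $\varphi(y)=\sum_\beta\varphi_\beta y^\beta$, put $|\varphi|_*=\sum_\beta2^{|\beta|_1}|\varphi_\beta|$. This norm is submultiplicative. In patch $\nu$, use the variable $y=\xi/h-\nu$, and let $J_\nu$ index the draws in the patch. For distinct $k,k'\in J_\nu$, choose a coordinate $q$ in which they differ most. The affine function
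$$\frac{y_q-y_q^{k'}}{y_q^k-y_q^{k'}}$$
equals $1$ at draw $k$, vanishes at draw $k'$, and has norm at most $3h/t_{kk'}$.

Products of these factors give a Lagrange polynomial $\varphi_\nu$, of degree $<n$, that interpolates $g$ at the draws of the patch. By Cauchy–Schwarz and $|J_\nu|\le2^{|J_\nu|-1}$,
$$|\varphi_\nu|_*^2\le\sum_{k\in J_\nu}g(\boldsymbol\xi^k)^2\prod_{k'\in J_\nu\setminus\{k\}}\frac{18h^2}{t_{kk'}^2}.$$
Set $\lambda_{\nu\beta}=h^{-s}2^{|\beta|_1}\varphi_{\nu\beta}$. By the partition of unity, $Z_\lambda=g$ at all the draws. Two draws in the same patch are at distance at most $2h$, so
$$|\lambda|_2^2\le2^mh^{-2s}\sum_kg(\boldsymbol\xi^k)^2\prod_{k'\ne k}\Big(1+\frac{18h^2}{t_{kk'}^2}\mathbf 1_{\{n^{-2}<t_{kk'}\le2h\}}\Big).$$

We take the unconditional expectation of the right side. Given $\boldsymbol\xi^k$, the factors of the $k$-th product are independent. Each has mean at most
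$$1+Ch^2\int_{n^{-2}}^{2h}t^{m-3}\,dt\le1+\frac Cn,$$
by the choice of $h$. Hence $\mathbb E(|\lambda|_2^2\mathbf 1_{\mathcal E})\le Cnh^{-2s}\|g\|^2$.

Since $Z_\zeta+g=Z_{\zeta+\lambda}$ at the draws, we conclude by applying (16) given the draws and taking expectations. □

## 3. Applications

### 3.1. Least-square problem

Let $p=1$ and $j=\frac12(u-f(\xi))^2$, with $f\in C^s$, and let $u$ see $d$ coordinates. The solution is the parametric integral $x\mapsto\int f(x,y)\,dy$.

By Remark 2.5 and the proof of Theorem 2.6, its minimax mean square error from exact values of $f$ at $n$ independent uniform points is of order $n^{-\theta_d}$. This holds for every integer $s\ge1$, up to the logarithm when $(m,d)=(2,1)$.

For $2s>m$, independent points are thus optimal for integration and for approximation, but polynomially suboptimal for every problem in between.

### 3.2. Reservoir management

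Consider a smooth variant of the reservoir example of [Barty et al., 2005]. There are three noises and four releases $u_0,\dots,u_3$, and $u_t$ sees the first $t$ noises. The cost is
$$j(u,\xi)=\sum_{t=0}^3\Big(\frac B2u_t^2-\pi_t(\xi)u_t\Big)-\Psi\Big(\sigma(\xi)-\sum_{t=0}^3u_t\Big).$$
The prices $\pi_t$ and the available water $\sigma$ are $C^2$. The final value $\Psi$ is concave and $C^4$, with bounded derivatives. Then $j\in\mathcal C$ for $m=3$, $s=2$ and suitable $L,R$. The guaranteed mean square errors are:

| Decision | Algorithm 2.1, one run | Chosen scenarios |
|---|---|---|
| $u_0$ | $n^{-7/3}$ | $n^{-7/3}$ |
| $u_1$ | $n^{-28/15}$ | $n^{-2}$ |
| $u_2$ | $n^{-14/9}$ | $n^{-5/3}$ |
| $u_3$ | $n^{-4/3}$ | $n^{-4/3}$ |

All are faster than the Monte Carlo rate $n^{-1}$. The first release is obtained at the optimal rate for a single three-dimensional integral of a $C^2$ function, although it depends on three unknown feedbacks.

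## 4. Conclusion

For smooth, strongly convex problems under measurability constraints, each decision has its own optimal rate. This rate depends on the dimension of its information, and not on the other decisions to which it is coupled. A kernel stochastic gradient algorithm with a constant step attains all these rates from independent scenarios. Arranging the scenarios helps the partially informed decisions, by the power of $n$ given in (2), and no others.

The results have limits. The law of the noise is known, and we do not control the growth of the constants with $m$. Under additional hard constraints, we only have the global bound of Theorem 2.2. We do not know the sharp rates for nonlinear costs when $2s\le m$, nor the exact logarithmic factor when $(m,d)=(2,1)$.

## References

[Alpert, 1993] Alpert, B. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.*, 24(1):246–262.

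[Bakhvalov, 1959] Bakhvalov, N. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity*, 31:502–516, 2015.

[Barty et al., 2005] Barty, K., Roy, J.-S., and Strugarek, C. (2005). A stochastic gradient type algorithm for closed loop problems. Preprint.

[Berthier et al., 2020] Berthier, R., Bach, F., and Gaillard, P. (2020). Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. arXiv:2006.08212.

[Bertsimas and Villalobos Carballo, 2023] Bertsimas, D. and Villalobos Carballo, K. (2023). Multistage stochastic optimization via kernels. arXiv:2303.06515.

[CARGO, 2026] A stochastic approximation method with gradient reuse and optimal convergence rates (2026). arXiv:2612.30759.

[Combes and Thomas, 1973] Combes, J.-M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34:251–270.

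[Defazio et al., 2014] Defazio, A., Bach, F., and Lacoste-Julien, S. (2014). SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. arXiv:1407.0202.

[Griebel and Knapek, 2000] Griebel, M. and Knapek, S. (2000). Optimized tensor-product approximation spaces. *Constr. Approx.*, 16:525–540.

[Heinrich, 2023] Heinrich, S. (2023). Randomized complexity of parametric integration and the role of adaption II. Sobolev spaces. arXiv:2306.13499.

[Heinrich and Sindambiwe, 1999] Heinrich, S. and Sindambiwe, E. (1999). Monte Carlo complexity of parametric integration. *J. Complexity*, 15:317–341.

[Krieg, 2019] Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*, 49:385–403.

[Krieg et al., 2022] Krieg, D., Novak, E., and Sonnleitner, M. (2022). Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.*, 91. arXiv:2108.02055.

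[Lan and Shapiro, 2023] Lan, G. and Shapiro, A. (2023). Numerical methods for convex multistage stochastic optimization. arXiv:2303.15672.

[Mairal, 2015] Mairal, J. (2015). Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 25(2):829–855.

[Nobile et al., 2025] Nobile, F., Raviola, M., and Schaeffer, N. (2025). Stochastic gradient with least-squares control variates. arXiv:2507.20981.

[Robinson, 1992] Robinson, S. (1992). Normal maps induced by linear transformations. *Math. Oper. Res.*, 17(3):691–714.

[Tsybakov, 2009] Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

[Zhang and Simon, 2022] Zhang, T. and Simon, N. (2022). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. *Ann. Stat.*, 50. arXiv:2104.00846.
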